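\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rad}{\hat{\mathfrak{R}}_n}
\newcommand{\rob}{R_{\mathrm{rob}}}
\newcommand{\lxe}{\ell_{\mathrm{xe}}}
\newcommand{\tr}{\intercal}
\DeclareMathOperator{\sgn}{sgn}

\title{Adversarial risk bounds via excess over a threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the adversarial risk bound of Khim and Loh for deep neural networks, with the original constants. We follow the expected excess of a Rademacher supremum over the fixed threshold $\sqrt{2d\log 2}$, where $d$ is the depth. This excess is at most $2^{-d}$ at the first layer and at most doubles at each later layer. Since a threshold can be treated as one more member of the function class, the doubling step needs only the textbook contraction argument. The complexity estimate is proved from scratch, and uses neither the Ledoux--Talagrand inequality for convex functions nor the bounded differences inequality.
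\end{abstract}

\section{Introduction}

A classifier that is accurate on clean inputs can fail when those inputs are slightly perturbed \citep{szegedy}. It is therefore of interest to bound, from a sample, its expected loss under worst-case perturbations. \citet{khim} obtained such a bound for networks of any depth $d$. They replace a network $f$ by its \emph{tree transform} $Tf$, whose ordinary loss dominates the adversarial loss of $f$. They then show that the transformed class has Rademacher complexity at most $C(\sqrt{2d\log 2}+1)/\sqrt n$, where $C$ depends on the norms and the perturbation radius but not on the widths. Other bounds concern linear models and networks with one hidden layer \citep{yin,awasthi}, or treat the adversarial loss of deep networks directly at the price of a dependence on the width \citep{xiao}.

The proof of Khim and Loh adapts the argument of \citet{golowich}. It passes to an exponential moment and removes the layers one at a time, losing a factor of $2$ for each. This requires the contraction inequality for convex functions of a supremum \citep[equation (4.20)]{ledoux}, whose proof is a case analysis considerably longer than the textbook argument for expected suprema. What remains is centered and controlled by the bounded differences inequality. The most compact version of the layer argument known to us is that of \citet{barron}, who work with sets of vectors in $\reals^n$, as we will. It rests on the same contraction inequality, and recent work follows the same strategy \citep{nakhleh}.

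In this paper, we replace the exponential moment of the supremum $X$ by its expected excess $\E(X-\kappa)_+$. The point is that $\max\{X,\kappa\}$ is again a supremum: adjoin the zero vector to the class and give it the offset $\kappa$. Activations fix the zero vector. Hence they can be removed by the same contraction argument that is needed anyway to remove the loss. At the first layer, expanding a power of a Euclidean norm takes the place of centering and concentration. We also write $T$ as a recursion, so that a single identity replaces two separate arguments over paths in the network. The only result we quote is the generic Rademacher generalization bound, which Khim and Loh also quote.

Several ingredients are borrowed. Paying a factor of $2$ per layer inside a convex function is the idea of \citet{golowich}, whose Lemma~2 allows any nonnegative increasing convex function. Our observation is that the function $(\cdot-\kappa)_+$ is enough, and that for it the hard part of their lemma disappears. Contraction with offsets appears in \citet{meir}, and \citet{vitale} uses offsets in a similar way to compare Gaussian suprema. Bounding a maximum by a threshold plus excesses is classical \citep{lai}, as are hyperbolic cosine bounds in Hilbert space \citep{pinelis}. The recursion for $T$ is interval bound propagation \citep{mirman,gowal}.

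Section~\ref{secSetup} fixes the setting, Section~\ref{secMain} states the results, and Section~\ref{secProofs} proves them using the auxiliary lemmas of Appendix~\ref{appAux}. Section~\ref{secDiscussion} concludes. Appendix~\ref{appSlips} explains two slips in the printed statement of the original bound.

\textbf{Notation:} We write $t_+=\max\{t,0\}$ and set $\sgn 0=1$. The norm $\|A\|_\infty$ is the largest $\ell_1$-norm of a row of $A$. The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. Scalar functions act on vectors entrywise.

\section{Problem setup}
\label{secSetup}

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent draws from a distribution $P$ on $\reals^m\times\{\pm1\}$. Let $R>0$ satisfy $\|x_i\|_2\le R$ for all $i$. It may depend on the sample.

\subsection{Risk and losses}

A loss $\ell(t,y)$ is \emph{monotonic} if, for each $y$, it is a nonincreasing function of $yt$. Lipschitz constants refer to the argument $t$. For $\epsilon\ge0$, the adversarial risk of $f$ is
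\[
\rob(\ell,f)=\E_P\sup_{\|w\|_p\le\epsilon}\ell(f(x+w),y).
\]
The cross-entropy loss is $\lxe(t,y)=\log_2(1+e^{-yt})$. Our results also hold if it is defined with the natural logarithm.

\subsection{Function classes and Rademacher complexity}

Fix $d\ge1$ and nondecreasing $1$-Lipschitz activations $s_1,\dots,s_d$ with $s_k(0)=0$. We consider real-valued networks
\[
f(x)=A^{(d+1)}s_d\bigl(A^{(d)}\cdots s_1(A^{(1)}x)\bigr),
\]
identified with their weights. A \emph{neuron of layer $1$} is a function $h(x)=a^\tr x$, where $a^\tr$ is a row of $A^{(1)}$. A \emph{neuron of layer $k+1$} is a function $h=\sum_r a_r s_k(h_r)$, where $(a_r)$ is a row of $A^{(k+1)}$ and the $h_r$ are the neurons of layer $k$. Thus $f$ is the only neuron of layer $d+1$.

Throughout, $\F$ is a nonempty class of such networks satisfying
\[
\|a^{(1)}_j\|_2\le\alpha_{1,F},\qquad
\|a^{(1)}_j\|_q\le\alpha_{1,q},\qquad
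\|A^{(k)}\|_\infty\le\alpha_k\quad(2\le k\le d+1),
\]
where the $a_j^{(1)}$ are the rows of $A^{(1)}$ and the bounds are positive. The first condition follows from the assumption $\|A^{(1)}\|_F\le\alpha_{1,F}$ of \citet{khim}. Put
\[
C_k=(\alpha_{1,F}R+\alpha_{1,q}\epsilon)\prod_{l=2}^k\alpha_l,
\qquad
L_k(f)=\max_j\|a_j^{(1)}\|_q\prod_{l=2}^k\|A^{(l)}\|_\infty .
\]
Then $C:=C_{d+1}$ is exactly their constant $\alpha\bigl(\frac{\alpha_{1,F}}{\alpha_1}R+\frac{\alpha_{1,q}}{\alpha_1}\epsilon\bigr)$, in which $\alpha=\alpha_1\cdots\alpha_{d+1}$.

For a class $\G$ of functions of $z$, let $\rad(\G)=\frac1n\E\sup_{g\in\G}\sum_i\sigma_ig(z_i)$. Here and below, $\E$ without a subscript averages over a uniform $\sigma\in\{\pm1\}^n$.

\section{Main results}
\label{secMain}

We define the tree transform one neuron at a time.

\begin{definition}
For a neuron $h(x)=a^\tr x$ of layer $1$, set $Th(x,y)=a^\tr x-y\epsilon\|a\|_q$. For a neuron $h=\sum_ra_rs_k(h_r)$ of layer $k+1$, set
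\begin{equation}
\label{eqRec}
Th(x,y)=\sum_r a_r\,s_k\bigl(Th_r(x,\,y\sgn a_r)\bigr).
\end{equation}
Write $T\F=\{Tf:f\in\F\}$.
\end{definition}

When \eqref{eqRec} is unrolled, a path from the output to a first-layer row $a$ receives the perturbation $-y\epsilon\|a\|_q$ times the product of the signs of the weights along the path. Paths through a zero weight contribute nothing. So $Tf$ is the tree transform of \citet[Definition~3]{khim}. The next three statements give their Proposition~3, their Lemma~2, and their main risk bound, Corollary~2.

\begin{proposition}
\label{propTree}
Let $h$ be a neuron of layer $k$ of a network $f$. For all $(x,y)$ and all $\|w\|_p\le\epsilon$,
\[
y\,Th(x,y)\le y\,h(x+w)
\qquad\text{and}\qquad
|Th(x,y)-h(x)|\le\epsilon L_k(f).
\]
In particular, $\sup_{\|w\|_p\le\epsilon}\ell(f(x+w),y)\le\ell(Tf(x,y),y)$ for every monotonic loss $\ell$.
\end{proposition}

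The central estimate is the following.

\begin{lemma}
\label{lemRad}
For every sample with $\|x_i\|_2\le R$ for all $i$,
\[
\rad(T\F)\le C\,\frac{\sqrt{2d\log2}+1}{\sqrt n}.
\]
\end{lemma}

Together, these yield the risk bounds.

\begin{theorem}
\label{thmMain}
Let $\ell$ be a monotonic $1$-Lipschitz loss with values in $[0,1]$, let $\delta\in(0,1)$, and put
\[
\Delta=2C\,\frac{\sqrt{2d\log2}+1}{\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
With probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{equation}
\label{eqMain}
\rob(\ell,f)\le\E_P\,\ell(Tf(z),y)\le\frac1n\sum_{i=1}^n\ell(Tf(z_i),y_i)+\Delta .
\end{equation}
Moreover, let $g_i(t)=\lxe(t,y_i)$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{equation}
\label{eqXE}
\rob(\min\{1,\lxe\},f)\le\frac1n\sum_{i=1}^n\lxe(f(x_i),y_i)
+\frac{\epsilon L_{d+1}(f)}{n}\sum_{i=1}^n|g_i'(Tf(z_i))|+\Delta .
\end{equation}
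\end{theorem}

\begin{remark}
\citet{khim} print the first inequality of \eqref{eqMain} as an equality, and omit the truncation on the left of \eqref{eqXE}. Their proof gives the form stated here. Appendix~\ref{appSlips} shows that both printed forms are false in general.
\end{remark}

\begin{remark}
Depth $d=0$ needs no layer argument. As Khim and Loh show, the Cauchy--Schwarz inequality and symmetry then give
\[
n\rad(T\F)\le\alpha_{1,F}\,\E\Bigl\|\sum_i\sigma_ix_i\Bigr\|_2+\epsilon\alpha_{1,q}\,\E\Bigl(-\sum_i\sigma_iy_i\Bigr)_+
\le\Bigl(\alpha_{1,F}R+\frac{\epsilon\alpha_{1,q}}2\Bigr)\sqrt n .
\]
\end{remark}

\section{Proofs}
\label{secProofs}

\subsection{The tree transform}

\begin{proof}[Proof of Proposition~\ref{propTree}]
For $k=1$, the claims follow from the definition and H\"older's inequality. For a neuron $h=\sum_ra_rs_k(h_r)$ of layer $k+1$, put $\tau_r=y\sgn a_r$. Then
\[
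y\bigl(h(x+w)-Th(x,y)\bigr)=\sum_r|a_r|\,\tau_r\Bigl(s_k\bigl(h_r(x+w)\bigr)-s_k\bigl(Th_r(x,\tau_r)\bigr)\Bigr).
\]
By induction, the $r$th summand is nonnegative, since $s_k$ is nondecreasing. At $w=0$ it is at most $|a_r|\epsilon L_k(f)$, since $s_k$ is $1$-Lipschitz. Summing over $r$ gives both claims.
\end{proof}

\subsection{Rademacher complexity}

\begin{proof}[Proof of Lemma~\ref{lemRad}]
Let $V_k\subset\reals^n$ consist of the vectors $(Th(x_i,\tau y_i))_{i\le n}$, where $\tau\in\{\pm1\}$ and $h$ is a neuron of layer $k$ of a network in $\F$. Their entries lie in $[-C_k,C_k]$. Define
\[
X_k(\sigma)=\sup_{v\in V_k}\frac{\sigma^\tr v}{C_k\sqrt n},\qquad
Y_k(\sigma)=\sup_{v\in V_k}\frac{\sigma^\tr s_k(v)}{C_k\sqrt n},\qquad
\kappa=\sqrt{2d\log2}>1 .
\]

\emph{The first excess is at most $2^{-d}$.} By the Cauchy--Schwarz inequality,
\[
X_1\le\frac{\alpha_{1,F}R}{C_1}\cdot\frac{\|\sum_i\sigma_ix_i/R\|_2}{\sqrt n}
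+\frac{\alpha_{1,q}\epsilon}{C_1}\cdot\frac{|\sum_i\sigma_iy_i|}{\sqrt n}.
\]
This is a convex combination of two variables covered by Lemma~\ref{lemTail}. Since $(\cdot-\kappa)_+$ is convex and nondecreasing, $\E(X_1-\kappa)_+\le e^{-\kappa^2/2}=2^{-d}$.

\emph{Each layer at most doubles the excess.} By \eqref{eqRec}, every vector of $V_{k+1}$ has the form $\sum_ra_rs_k(v^{(r)})$ with $v^{(r)}\in V_k$ and $\sum_r|a_r|\le\alpha_{k+1}$. Hence $X_{k+1}(\sigma)\le\max\{Y_k(\sigma),Y_k(-\sigma)\}$, and since $-\sigma$ is also uniform,
\[
\E(X_{k+1}-\kappa)_+\le2\,\E(Y_k-\kappa)_+ .
\]
Now apply Lemma~\ref{lemContract} with $\phi_i=s_k$ to the pairs $(0,v)$, $v\in V_k$, together with the one extra pair $(\kappa C_k\sqrt n,\,0)$. Because $s_k(0)=0$, it reads $\E\max\{Y_k,\kappa\}\le\E\max\{X_k,\kappa\}$, that is,
\[
\E(Y_k-\kappa)_+\le\E(X_k-\kappa)_+ .
\]

After $d$ doublings we have $\E(X_{d+1}-\kappa)_+\le1$. Therefore
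\[
\rad(T\F)\le\frac{C}{\sqrt n}\,\E X_{d+1}\le\frac{C}{\sqrt n}\,(\kappa+1).\qedhere
\]
\end{proof}

\subsection{The risk bounds}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Proposition~\ref{propTree} gives the first inequality of \eqref{eqMain}. Let $\G$ be the class of functions $z\mapsto\ell(Tf(z),y)$, $f\in\F$. Lemma~\ref{lemContract} with zero offsets and $\phi_i=\ell(\cdot,y_i)$ gives $\rad(\G)\le\rad(T\F)$. The second inequality now follows from Lemmas~\ref{lemRad} and~\ref{lemGen}.

For \eqref{eqXE}, apply \eqref{eqMain} to $\ell=\min\{1,\lxe\}$. This loss is monotonic and $1$-Lipschitz: its slope is at most $1/(2\log2)$ in absolute value, or at most $1$ if natural logarithms are used. By convexity of $g_i$ and Proposition~\ref{propTree},
\[
\ell(Tf(z_i),y_i)\le g_i(Tf(z_i))\le g_i(f(x_i))+\epsilon L_{d+1}(f)\,|g_i'(Tf(z_i))|.\qedhere
\]
\end{proof}

\section{Discussion}
\label{secDiscussion}

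The two terms of $\sqrt{2d\log2}+1$ appear here as a threshold and the excess over it. We discarded the factor $2/(e\kappa)$ of Lemma~\ref{lemTail}. Keeping it replaces the term $1$ by $2/(e\sqrt{2d\log2})<0.63/\sqrt d$ in Lemma~\ref{lemRad} and Theorem~\ref{thmMain}. The labels in Lemma~\ref{lemRad} are arbitrary, so constant labels give the complexity bounds that Khim and Loh use for regression. We have not revisited their multiclass extension.

The recursion also removes the computational obstacle raised in their Section~6.2, where evaluating $Tf$ involves one perturbation for every path. Formula \eqref{eqRec} needs only the two values $Th(x,\pm1)$ at each neuron, so $Tf$ can be evaluated in time linear in the number of weights.

\appendix

\section{Auxiliary lemmas}
\label{appAux}

The first lemma is the textbook contraction inequality, in the form with offsets given by \citet{meir}. We include the usual proof.

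\begin{lemma}
\label{lemContract}
Let $W\subset\reals\times\reals^n$ be nonempty and bounded, and let $\phi_1,\dots,\phi_n:\reals\to\reals$ be $1$-Lipschitz. Then
\[
\E\sup_{(c,v)\in W}\Bigl(c+\sum_i\sigma_i\phi_i(v_i)\Bigr)\le\E\sup_{(c,v)\in W}\Bigl(c+\sum_i\sigma_iv_i\Bigr).
\]
\end{lemma}

\begin{proof}
Replace the $\phi_i$ by the identity one at a time. At step $i$, condition on the other signs and absorb their terms into $c$. Twice the average over $\sigma_i$ is then a supremum over two pairs $(c,v)$ and $(c',v')$, namely
\[
\sup\bigl(c+c'+\phi_i(v_i)-\phi_i(v_i')\bigr)\le\sup\bigl(c+c'+|v_i-v_i'|\bigr)=\sup\bigl(c+c'+v_i-v_i'\bigr).
\]
The equality holds because the two pairs can be exchanged. The right side is the left side with $\phi_i$ replaced by the identity.
\end{proof}

The second lemma uses the expansion familiar from Khintchine's inequality.

\begin{lemma}
\label{lemTail}
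Let $u_1,\dots,u_n$ lie in a Euclidean unit ball, and let $S=\|\sum_i\sigma_iu_i\|_2/\sqrt n$. For every $\kappa>0$,
\[
\E(S-\kappa)_+\le\frac{2}{e\kappa}\,e^{-\kappa^2/2}.
\]
\end{lemma}

\begin{proof}
For an integer $r\ge0$, expand $S^{2r}=n^{-r}(\sum_{i,j}\sigma_i\sigma_j\,u_i^\tr u_j)^r$. Every product of signs has mean $0$ or $1$, and $|u_i^\tr u_j|\le1$. So $\E S^{2r}$ can only increase if each $u_i^\tr u_j$ is replaced by $1$. Summing the power series of $\cosh$ gives
\[
\E\cosh(\kappa S)\le\E\cosh\Bigl(\frac{\kappa}{\sqrt n}\sum_i\sigma_i\Bigr)=\cosh^n\Bigl(\frac\kappa{\sqrt n}\Bigr)\le e^{\kappa^2/2}.
\]
Since $t_+\le e^{t-1}$, we have $\kappa(S-\kappa)_+\le2e^{-\kappa^2-1}\cosh(\kappa S)$. Take expectations.
\end{proof}

The last lemma is the standard generalization bound, which we quote.

\begin{lemma}[{\citealp[Theorem~3.1]{mohri}}]
\label{lemGen}
Let $\G$ be a class of functions with values in $[0,1]$, and let $z_1,\dots,z_n$ be independent draws from $P$. With probability at least $1-\delta$, every $g\in\G$ satisfies
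\[
\E_P\,g\le\frac1n\sum_{i=1}^ng(z_i)+2\rad(\G)+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{lemma}

\section{Comparison with the printed statement}
\label{appSlips}

This appendix is not needed for the proof. In both examples, $m=d=1$ and $s_1$ is the identity.

\emph{The first inequality of \eqref{eqMain} can be strict.} The network $f(x)=s_1(x)-s_1(x)$ vanishes identically, while $Tf(x,y)=-2y\epsilon$. The two risks therefore differ whenever $\epsilon>0$ and the loss is strictly monotonic.

\emph{The truncation in \eqref{eqXE} is necessary.} Let $x=1$, let $y$ be uniform, and take $\epsilon=0$, $n=100$ and $\delta=2^{-101}$. Let $\F$ consist of the single network $f(x)=s_1(Mx)$ with $M\ge1$, so that we may take $C=M$. Its untruncated cross-entropy risk is at least $M/2$. With probability $2^{-100}>\delta$, all labels equal $+1$. On that event the right side of \eqref{eqXE} is at most $0.44M+3$, which is less than $M/2$ for $M>50$.

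\end{document}
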